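# The Right Order Suffices: Single-Rollout Monotonic Bounds Free of Preceding Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agent-by-agent Policy Optimization (A2PO) updates $n$ cooperating agents in turn from one rollout. Its monotonic improvement bound charges each agent for the steps of all preceding agents. With a trust region of radius $\delta$ per agent, the penalty is of order $k\delta/(1-\gamma)^2$ for the $k$-th agent and $n^2\delta/(1-\gamma)^2$ for the team. We show that the agent selection rule can remove this accumulation without changing the surrogate objective. Our rule selects the remaining agent with the largest Shapley effect on the corrected advantage. If the $\chi^2$ radius satisfies $n\delta\le(1-\gamma)/64$, then, apart from advantage estimation error, **every** agent has surrogate error at most $2\sigma\delta/(1-\gamma)^{3/2}$, whatever updates are made. Here $\sigma$ is the root mean square advantage of the rollout policy. The rate is optimal, and every order fixed in advance can lose a factor of order $\sqrt n$. For steps of any size, we also prove that the joint error is linear in the sum of the agents' KL divergences under every order.

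## 1 Introduction

Trust region methods certify an update by bounding the gap between the return and a surrogate objective (Kakade & Langford, 2002; Schulman et al., 2015). In cooperative multi-agent reinforcement learning (MARL), one can certify each agent separately by collecting a new rollout before each update (Bertsekas, 2021). This costs $n$ rollouts per stage.

Wang et al. (2023) introduced A2PO to certify each agent from a single rollout. Let $\alpha_k$ be the total variation step of the $k$-th agent, $\epsilon$ a bound on the advantages, and $\xi_k$ the advantage estimation error. Their Theorem 1 bounds the surrogate error of that agent by

$$
4\epsilon\alpha_k\Big(\frac1{1-\gamma}-\frac1{1-\gamma+\gamma\sum_{j\le k}\alpha_j}\Big)+\frac{\xi_k}{1-\gamma}
\;\le\;\frac{4\gamma\epsilon}{(1-\gamma)^2}\,\alpha_k\sum_{j\le k}\alpha_j+\frac{\xi_k}{1-\gamma}. \tag{1}
$$

Their Theorem 2 sums (1) over $k$. The factor $\sum_{j\le k}\alpha_j$ is the price of reusing the rollout. For given steps, $\sum_k\alpha_k\sum_{j\le k}\alpha_j$ is the same in every order, so the bound does not explain why order should matter. They left the theory of selection rules open.

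Our contributions are as follows.

1. **Single agent bound.** We give a selection rule under which an agent's penalty does not depend on its position or on $n$ (Thm. 1). The bound also lowers the horizon exponent from $2$ to $3/2$ and replaces the maximal advantage by a root mean square.
2. **Joint bound.** Under every order, the sum of the absolute single agent errors is linear in $n$ rather than quadratic. We prove this with a small constant for small steps (Thm. 2), and with no restriction on the steps (Thm. 3).
3. **Agent update order.** The rates of Thms. 1 and 2 are optimal (Thm. 4). No preset order achieves Thm. 1, even if it is chosen with full knowledge of the environment (Prop. 1).

Like (1), our results concern population surrogates. We make no finite-sample or empirical claims.

## 2 Related Works

Kuba et al. (2022) proved a joint bound for HATRPO that is linear in the agents' KL divergences. Their surrogate uses the uncorrected advantage and telescopes to the TRPO surrogate, so their bound does not certify the change in return caused by each agent. B2MAPO (2024) extends A2PO to batches of agents. Le & Ta (2026) analyze a clipped sequential surrogate, again with a penalty quadratic in the summed total variation steps. SAT (Xie et al., 2026a) and TeamTR (Xie et al., 2026b) obtain penalties linear in $n$ by evaluating each surrogate under the intermediate state distribution. For the stage-start distribution, TeamTR gives a quadratic penalty, which motivates its resampling. InSPO (2024) describes existing selection rules as heuristic. We know of no earlier single agent bound for the stage-start distribution that is free of the preceding agents.

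Several of our tools come from elsewhere. Li et al. (2025) obtained the horizon exponent $3/2$ for one policy update in a finite-horizon model. Our scores are the variance-based Shapley values of Owen (2014). Lemma 4 is a total variance argument in the style of Azar et al. (2013), and Tang et al. (2026, Lemma D.11) prove a related estimate. The averaging step in Thm. 1 adapts the analysis of greedy cup emptying (Dietz & Sleator, 1987). The order in Thm. 3(b) is built like a smallest-last ordering (Matula & Beck, 1983).

## 3 Trust Region Bounds under Agent Selection

### 3.1 MARL Problem Formulation

Consider $n$ agents with finite state and action spaces, a shared reward, a transition kernel $\mathcal T$ and a discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. For a product policy $\nu$, let $\mathcal J(\nu)$, $V^\nu$, $Q^\nu$ and $A^\nu$ be its return, value, action value and advantage. Let $d^\nu$ be its normalized discounted state distribution.

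A stage starts with a rollout of $\pi=\pi^1\times\dots\times\pi^n$. We number the agents in the order in which they turn out to be updated, and write

$$\nu_k=\bar\pi^1\times\dots\times\bar\pi^k\times\pi^{k+1}\times\dots\times\pi^n,\qquad \nu_0=\pi,\quad\nu_n=\bar\pi .$$

Before the $k$-th agent is selected, an estimate $\hat A_k$ of $A^{\nu_{k-1}}$ is formed. The A2PO surrogates are

$$
\mathcal L_k=\mathcal J(\nu_{k-1})+H\,\mathbb E_{s\sim d^\pi,a\sim\nu_k}[\hat A_k],\qquad
\mathcal G=\mathcal J(\pi)+H\sum_{k=1}^n\mathbb E_{s\sim d^\pi,a\sim\nu_k}[\hat A_k].
$$

Thus $\mathcal J(\bar\pi)-\mathcal G=\sum_k(\mathcal J(\nu_k)-\mathcal L_k)$. Define

$$
\xi_k=\|\hat A_k-A^{\nu_{k-1}}\|_\infty,\quad \xi=\max_k\xi_k,\quad
\epsilon=\max_{0\le k<n}\|A^{\nu_k}\|_\infty,\quad \sigma^2=\mathbb E_{d^\pi,\pi}[(A^\pi)^2].
$$

The step sizes are

$$\alpha_k=\max_sD_{TV}(\bar\pi^k\|\pi^k),\qquad \delta_k=\max_s\chi^2(\bar\pi^k\|\pi^k),\qquad\Delta_k=\sum_{j\le k}\delta_j .$$

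Note that $\sigma\le\epsilon$ and $\alpha_k\le\sqrt{\delta_k}/2$. The latter is an equality when $\pi^k$ is uniform on two actions.

### 3.2 Monotonic Improvement under a Preset Order

We first explain **why ranking the agents once per stage is not enough**.

**Proposition 1.** Let $\gamma\ge1/2$, let $n$ be odd, and let $0<\delta\le1/(64Hn)$. There are an environment and a base policy with $\sigma\le1$ such that, for every order fixed in advance, some updates with all $\delta_k=\delta$ and exact advantages satisfy

$$|\mathcal J(\nu_n)-\mathcal L_n|\ge \frac{n\sqrt\delta}{50}\,H^{3/2}\delta .$$

The proof is in Appx. A.5.

**Remark.** At the largest allowed radius, $n\sqrt\delta=\sqrt{n/H}/8$. In the example, the early updates shift the state distribution and also make the last agent influential. A good rule must notice an agent's growing influence and update that agent before the shift becomes large.

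### 3.3 Shapley-greedy Agent Selection

Let $B$ be the set of agents that precede $i$ in a uniformly random permutation. For a function $f(s,a)$, define the score $y_i(f)\ge0$ by

$$
y_i(f)^2=\mathbb E_B\,\mathbb E_{s\sim d^\pi,a\sim\pi}\Big[\big(\mathbb E_\pi[f\mid s,a^{B\cup\{i\}}]-\mathbb E_\pi[f\mid s,a^{B}]\big)^2\Big]. \tag{2}
$$

**Shapley-greedy rule.** *At step $k$, select a remaining agent that maximizes $y_i(\hat A_k)$, breaking ties arbitrarily.*

States and actions in (2) are drawn from the rollout policy. The rule needs the function $\hat A_k$, but neither a new rollout nor knowledge of the coming updates.

**Theorem 1 (Single Agent Monotonic Bound).** Let $\delta\le(1-\gamma)/(64n)$. Select agents by the Shapley-greedy rule, and let them make arbitrary, possibly adaptive, updates with $\delta_k\le\delta$. Then for every $k$,

$$
|\mathcal J(\nu_k)-\mathcal L_k|\le\frac{2\sqrt\gamma\,\sigma\sqrt{\delta\,\delta_k}}{(1-\gamma)^{3/2}}+\frac{\xi_k+\xi/40}{1-\gamma}. \tag{3}
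$$

Suppose each agent accepts its candidate when the gain $\mathcal L_k-\mathcal J(\nu_{k-1})$ is at least the right side of (3), and otherwise keeps its policy. Then $\mathcal J(\nu_0)\le\dots\le\mathcal J(\nu_n)$.

**Theorem 2 (Joint Monotonic Bound).** If $\Delta_n\le(1-\gamma)/64$, then under every order,

$$
|\mathcal J(\bar\pi)-\mathcal G|\le\sum_{k=1}^n|\mathcal J(\nu_k)-\mathcal L_k|
\le\frac{5\sqrt\gamma\,\sigma}{4(1-\gamma)^{3/2}}\sum_{k=1}^n\delta_k+\frac{\sum_k\xi_k}{1-\gamma}.
$$

Both proofs are in Appx. A.3.

**Table 1.** Penalties up to absolute constants, with exact advantages and radius $\delta$ per agent. HATRPO and TeamTR use KL radii. TeamTR assumes only a state-averaged constraint, which is weaker than ours.

| Analysis | Rollouts | $k$-th agent | Stage |
|---|---|---|---|
| RPISA-PPO (see Wang et al.) | $n$ | $\epsilon H^2\delta$ | $\epsilon H^2n\delta$ |
| TeamTR, resampled | $n$ | $\epsilon H^2\sqrt\delta$ | $\epsilon H^2n\sqrt\delta$ |
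| TeamTR, stale | 1 | $\epsilon H^2k\sqrt\delta$ | $\epsilon H^2n^2\sqrt\delta$ |
| HATRPO (uncorrected surrogate) | 1 | none | $\epsilon H^2n\delta$ |
| A2PO | 1 | $\epsilon H^2k\delta$ | $\epsilon H^2n^2\delta$ |
| **Thms. 1 and 2** ($64Hn\delta\le1$) | 1 | $\sigma H^{3/2}\delta$ | $\sigma H^{3/2}n\delta$ |
| **Thm. 3** (any $\delta$) | 1 | $\bar\epsilon H^2\delta$, in some order | $\epsilon H^2n\delta$ |

**The step condition.** Once $\gamma\sum_{j\le k}\alpha_j\ge1-\gamma$, even the sharper form of (1) is at least $2\epsilon\alpha_kH$. No exact surrogate gain exceeds this value. For $\gamma\ge1/2$ and $\alpha_j\asymp\sqrt\delta$, bound (1) can therefore certify only $O((1-\gamma)/\sqrt\delta)$ agents per rollout. Thm. 1 covers $(1-\gamma)/(64\delta)$ agents.

**The estimation error.** Under the step condition, the $\xi$ terms can be made zero with the same rollout. Let $\zeta_t$ be the temporal difference residual of any critic $V$, and let $\rho=\nu_{k-1}/\pi$. The per-decision estimator (Precup et al., 2000)

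$$\sum_{l\ge0}\gamma^l\Big(\prod_{j=1}^l\rho_{t+j}\Big)\zeta_{t+l}$$

is the A2PO correction with $\lambda=1$ and no truncation. Its $L^2$ norm is at most $\|\zeta\|_\infty\sum_l\gamma^le^{l\Delta_n/2}\le1.01H\|\zeta\|_\infty$. Its conditional mean is $Q^{\nu_{k-1}}-V$. Centering this mean under $\nu_{k-1}$ gives $A^{\nu_{k-1}}$ exactly, and centering changes neither the scores nor the maximizer of $\mathcal L_k$.

## 4 Steps of Arbitrary Size

We now drop the step condition and allow supports to change. We measure steps by the Le Cam divergence

$$\eta_k=\max_s\frac12\sum_{a^k}\frac{(\bar\pi^k-\pi^k)^2}{\bar\pi^k+\pi^k},\qquad
\alpha_k^2\le\eta_k\le\min\{\alpha_k,\ \max_sD_{KL}\},$$

where the KL divergence between $\pi^k$ and $\bar\pi^k$ may be taken in either direction.

**Theorem 3 (Unrestricted Monotonic Bounds).** Let $\pi$ and $\bar\pi$ be any product policies.

(a) Under every order,
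$$|\mathcal J(\bar\pi)-\mathcal G|\le\sum_k|\mathcal J(\nu_k)-\mathcal L_k|\le\frac{1040\,\gamma\epsilon}{(1-\gamma)^2}\sum_k\eta_k+\frac{\sum_k\xi_k}{1-\gamma}.$$

(b) There is an order in which, with $\bar\epsilon=\max\{\epsilon,\|A^{\bar\pi}\|_\infty\}$, every $k$ satisfies
$$|\mathcal J(\nu_k)-\mathcal L_k|\le\frac{20\,\gamma\bar\epsilon}{(1-\gamma)^2}\,\eta_k+\frac{\xi_k}{1-\gamma}.$$

The proof is in Appx. A.4, and the constants are not optimized. Part (a) has the same hypotheses as the joint bound of Wang et al. Part (b) is an existence statement, since its order depends on $\bar\pi$ and on the environment.

## 5 Tightness

**Theorem 4 (Lower Bound).** For the parameters, environment and base policy of Prop. 1, there are updates with all $\delta_k=\delta$ such that, with exact advantages and under every order,
$$\mathcal J(\bar\pi)-\mathcal G\ge H^{3/2}n\delta/100 .$$

In every order, some agent therefore has error at least $H^{3/2}\delta/100$. So Thms. 1 and 2 are optimal up to absolute constants. The proof is in Appx. A.5.

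**Total variation alone does not suffice.** Let all base policies play action $0$, and let each update play action $1$ with probability $\alpha$. If some agent plays $1$ at time $0$, the system enters an absorbing state that pays $1$ whenever some agent plays $1$. Otherwise it enters an absorbing state with no reward.

With $b_k=1-(1-\alpha)^k$, the return is $\mathcal J(\nu_k)=\gamma Hb_k^2$ and the exact surrogate gain is $\gamma Hb_{k-1}(b_k-b_{k-1})$. In every order, the error is $\gamma Hb_k(b_k-b_{k-1})\sim\gamma Hk\alpha^2$ as $\alpha\to0$. Removing the factor $k$ thus requires a different divergence. For such updates (1) can be smaller than Thm. 3, and one may always use the smaller bound.

## 6 Conclusion

For the A2PO surrogate, the joint error is linear in the number of agents under every order. Within a total $\chi^2$ budget of order $1-\gamma$, Shapley-greedy selection gives each agent the optimal error rate, which no preset order can do. Beyond that budget a good order still exists. We do not know whether an online rule can match it.

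# Supplementary Material

## A Proofs

### A.1 Notations

Put $\beta=\gamma H$. For a policy or signed kernel $\nu$, write $(\nu f)(s)=\sum_a\nu(a|s)f(s,a)$. For functions of the state, $\|\cdot\|$ is the norm of $L^2(d^\pi)$. For functions of $(s,a)$, put $\|f\|_*^2=\mathbb E_{d^\pi}\mathrm{Var}_{a\sim\pi}f$. Define

$$g_k=\nu_kA^{\nu_{k-1}}=(\nu_k-\nu_{k-1})Q^{\nu_{k-1}},\qquad u_k=V^{\nu_k}-V^{\nu_{k-1}},\qquad q_k=Q^{\nu_k}-Q^{\nu_{k-1}}=\gamma\mathcal Tu_k .$$

Then $u_k=g_k+\nu_kq_k$. Solving this equation gives the performance difference identity $u_k(s)=H\langle d_s^{\nu_k},g_k\rangle$, where $d_s^\nu$ is the discounted state distribution started at $s$. Hence

$$|\mathcal J(\nu_k)-\mathcal L_k-E_k|\le H\xi_k,\qquad\text{where } E_k:=H\langle d^{\nu_k}-d^\pi,g_k\rangle. \tag{4}$$

It suffices to bound $E_k$. Finally, $z_k=y_k(A^{\nu_{k-1}})$ is the exact score of the $k$-th agent at the time it is selected.

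### A.2 Useful Lemmas

**Lemma 1.** Each $y_i$ is a seminorm that vanishes on functions of $s$ alone, and $\sum_iy_i(f)^2=\|f\|_*^2$. In particular, the score vectors satisfy $\|y(f)-y(f')\|_2\le\|f-f'\|_*$.

*Proof.* At each state, take the orthogonal Hoeffding decomposition $f=\sum_{S\subseteq[n]}f_S$ under the product measure $\pi(\cdot|s)$. The difference in (2) is the sum of $f_S$ over $i\in S\subseteq B\cup\{i\}$. Agent $i$ comes last among $S$ with probability $1/|S|$. This gives Owen's formula

$$y_i(f)^2=\sum_{S\ni i}\frac{\mathbb E_{d^\pi,\pi}[f_S^2]}{|S|}, \tag{5}$$

from which all claims follow. ∎

In the rest of this subsection, assume $\Delta_n\le(1-\gamma)/64$. Then $e^{\Delta_n}\le1.016$. Since $1+\chi^2$ is multiplicative over products,

$$x_k:=\max_s\chi^2(\nu_k\|\pi)\le e^{\Delta_k}-1\le1.008\,\Delta_k,\qquad \beta x_k\le0.01575. \tag{6}$$

**Lemma 2 (The score controls the gain).** $\|g_k\|\le1.016\sqrt{\delta_k}\,z_k$.

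*Proof.* Fix $s$ and put $f=A^{\nu_{k-1}}(s,\cdot)$. Let $\psi_j=\bar\pi^j/\pi^j-1$ and $\psi_S=\prod_{j\in S}\psi_j$. Each $\psi_j$ has mean zero and second moment at most $\delta_j$, so $\psi_S$ lies in the Hoeffding space of $S$. Moreover,

$$\nu_k-\nu_{k-1}=\pi\sum_{S:\,k\in S\subseteq[k]}\psi_S .$$

So $g_k(s)=\sum_S\mathbb E_\pi[\psi_Sf_S]$, with the sum over the same sets. By Cauchy–Schwarz,

$$g_k(s)^2\le\Big(\sum_{k\in S\subseteq[k]}|S|\prod_{j\in S}\delta_j\Big)\sum_{S\ni k}\frac{\mathbb E_\pi f_S^2}{|S|}.$$

As $|S|\le2^{|S|-1}$, the first factor is at most $\delta_k\prod_{j<k}(1+2\delta_j)\le\delta_ke^{2\Delta_n}$. Average over $d^\pi$ and use (5). ∎

**Lemma 3 (The score controls the error).** $|E_k|\le1.03\,H\sqrt{\beta\Delta_k\delta_k}\;z_k$.

*Proof.* The likelihood ratio of $t$ transitions under $\nu_k$ and $\pi$ has second moment at most $(1+x_k)^t$. Data processing and joint convexity of $\chi^2$ give

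$$\chi^2(d^{\nu_k}\|d^\pi)\le(1-\gamma)\sum_t\gamma^t\big((1+x_k)^t-1\big)=\frac{\beta x_k}{1-\beta x_k}\le1.025\,\beta\Delta_k .$$

By Cauchy–Schwarz, $|E_k|\le H\sqrt{\chi^2(d^{\nu_k}\|d^\pi)}\,\|g_k\|$. Apply Lemma 2. ∎

**Lemma 4 (The score controls the change in all scores).** $\|q_k\|_*\le1.2\sqrt{\beta\delta_k}\;z_k$.

*Proof.* Put $D=\|q_k\|_*$ and $M=\|\pi q_k\|$. Let $P^\pi$ be the state transition matrix of $\pi$. Jensen's inequality and the entrywise bound $\gamma d^\pi P^\pi\le d^\pi$ give

$$M^2+D^2=\mathbb E_{d^\pi,\pi}[q_k^2]\le\gamma^2\langle d^\pi P^\pi,u_k^2\rangle\le\gamma\|u_k\|^2 .$$

Next, $u_k=\pi q_k+g_k+(\nu_k-\pi)q_k$. By Cauchy–Schwarz at each state, the last term has norm at most $\sqrt{x_k}D$. Hence $\|u_k\|\le M+R$, where $R=\|g_k\|+\sqrt{x_k}D$. It follows that

$$D^2\le\max_{M'\ge0}\big\{\gamma(M'+R)^2-M'^2\big\}=\beta R^2 .$$

By (6), $D\le\sqrt\beta\,\|g_k\|/(1-\sqrt{\beta x_k})\le1.15\sqrt\beta\,\|g_k\|$. Apply Lemma 2. ∎

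### A.3 Proofs of the Single Agent and Joint Bounds

Write $y^{(j)}=y(A^{\nu_{j-1}})$, so that $z_j=y_j^{(j)}$. The functions $A^{\nu_j}-A^{\nu_{j-1}}$ and $q_j$ differ by a function of the state. Lemmas 1 and 4 therefore give

$$\|y^{(1)}\|_2=\sigma,\qquad\|y^{(j+1)}-y^{(j)}\|_2\le1.2\sqrt{\beta\delta_j}\,z_j. \tag{7}$$

**Proof of Theorem 1.** Put $\kappa=1.2\sqrt{\beta\delta}\le0.15/\sqrt n$. Fix $k$. For $j\le k$, let

$$v_j=\frac1{k-j+1}\sum_{i=j}^ky_i^{(j)}$$

be the mean score of agents $j,\dots,k$ just before step $j$. Then $v_1\le\sigma/\sqrt k$ and $v_k=z_k$.

For $j<k$, let $v_j'$ be the mean of $y_i^{(j)}$ over $j<i\le k$. By Lemma 1, the estimated score vector at step $j$ is within Euclidean distance $\xi$ of $y^{(j)}$. The rule preferred $j$ to every $i>j$, so $y_j^{(j)}\ge y_i^{(j)}-\sqrt2\,\xi$ for all such $i$. Therefore

$$v_j'\le v_j+\frac{\sqrt2\,\xi}{k-j+1}.$$

By (7) and Cauchy–Schwarz, $v_{j+1}\le v_j'+\kappa z_j/\sqrt{k-j}$. Summing over $j<k$ yields

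$$z_k\le\frac\sigma{\sqrt k}+\kappa\sum_{j<k}\frac{z_j}{\sqrt{k-j}}+\sqrt2\,\xi\ln k. \tag{8}$$

We show by induction that

$$z_k\le1.9\,\sigma/\sqrt k+2.1\,\xi\ln k. \tag{9}$$

The case $k=1$ is immediate. By convexity,

$$\sum_{j<k}\frac1{\sqrt{j(k-j)}}\le\int_0^k\frac{dx}{\sqrt{x(k-x)}}<3.15 .$$

Also $\sum_{j<k}(k-j)^{-1/2}\le2\sqrt k$ and $\kappa\le0.15/\sqrt k$. Inserting (9) for $j<k$ into (8) gives

$$z_k\le(1+1.9\cdot0.15\cdot3.15)\frac{\sigma}{\sqrt k}+(2.1\cdot0.3+\sqrt2)\,\xi\ln k,$$

which implies (9).

Now apply Lemma 3 with $\Delta_k\le k\delta$. The growth $\sqrt k$ of the distribution shift cancels against the decay $1/\sqrt k$ of the selected score:

$$|E_k|\le2\sigma H\sqrt{\beta\delta\delta_k}+2.163\,H\xi\sqrt{\beta k\delta}\,\sqrt\delta\,\ln k .$$

Here $\sqrt{\beta k\delta}\le1/8$ and $\sqrt\delta\ln k\le\ln k/(8\sqrt k)\le1/(4e)$. So the last term is at most $H\xi/40$, and (4) gives (3). ∎

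**Proof of Theorem 2.** For each $k$,

$$z_k\le y_k^{(1)}+\sum_{j<n}|y_k^{(j+1)}-y_k^{(j)}| .$$

Take Euclidean norms over $k$ and use (7):

$$\|z\|_2\le\sigma+1.2\sum_j\sqrt{\beta\delta_j}\,z_j\le\sigma+1.2\sqrt{\beta\Delta_n}\,\|z\|_2\le\sigma+0.15\|z\|_2 .$$

Thus $\|z\|_2\le\sigma/0.85$. Lemma 3 and Cauchy–Schwarz give

$$\sum_k|E_k|\le1.03H\sqrt\beta\,\Delta_n\|z\|_2\le\tfrac54\sigma H\sqrt\beta\,\Delta_n .$$

Conclude by (4). ∎

### A.4 Proofs of the Unrestricted Bounds

At a fixed state, put $\mu_j=(\pi^j+\bar\pi^j)/2$ and $\phi_j=(\bar\pi^j-\pi^j)/(\bar\pi^j+\pi^j)$, with $0/0=0$. Then

$$\pi^j=\mu_j(1-\phi_j),\quad\bar\pi^j=\mu_j(1+\phi_j),\quad|\phi_j|\le1,\quad\mathbb E_{\mu_j}\phi_j=0,\quad\mathbb E_{\mu_j}\phi_j^2\le\eta_j .$$

We use the standard identity

$$d^\nu-d^{\nu'}=\gamma d^\nu(P^\nu-P^{\nu'})+\gamma(d^\nu-d^{\nu'})P^{\nu'}. \tag{10}$$

Both distributions contain the same time-zero term, of mass $1-\gamma$. Together with (10), this gives

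$$\|d^\nu-d^\pi\|_1\le2\gamma\min\{1,\ H\max_sD_{TV}(\nu\|\pi)\}. \tag{11}$$

Put $\tau=(40H)^{-2}$. Call a block $I=\{b+1,\dots,r\}$ of consecutive agents *small* if $\Lambda_I:=\sum_{j\in I}\eta_j\le\tau$.

**Lemma 5 (Maximal inequality).** Fix a small block, a state $s$ and numbers $c_j\in[-1,1]$. Let $M_k=\sum_{b<j\le k}c_j(\nu_j-\nu_{j-1})(\cdot|s)$. Then
$$\sum_a\max_{k\in I}|M_k(a)|\le5\sqrt{\Lambda_I}.$$

*Proof.* Agents outside $I$ contribute a common factor that sums to one, so we omit them. Norms in this proof are in $L^2(\mu)$, where $\mu=\prod_{j\in I}\mu_j$. Put

$$U_k=\prod_{b<j\le k}(1+\phi_j),\qquad R_k=\prod_{k<j\le r}(1-\phi_j).$$

Then $\nu_k-\nu_{k-1}=2\mu\,\phi_kU_{k-1}R_k$. By induction, $M_k=\mu N_kR_k$, where

$$N_b=0,\qquad N_k=N_{k-1}+\phi_k(2c_kU_{k-1}-N_{k-1}).$$

Under $\mu$, the sequence $N_k$ is a martingale, and $R_k$ is a martingale in reverse time with $R_r=1$. We have $\|U_k\|_2\le e^{\Lambda_I/2}$. Orthogonality of increments gives

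$$\|N_r\|_2\le\sqrt{\Lambda_I}\,\big(2e^{\Lambda_I/2}+\|N_r\|_2\big).$$

Since $\sqrt{\Lambda_I}\le1/40$, it follows that $\|N_r\|_2\le2.06\sqrt{\Lambda_I}$. Doob's $L^2$ inequality gives

$$\big\|\max_k|N_k|\big\|_2\le4.12\sqrt{\Lambda_I},\qquad\big\|\max_kR_k\big\|_2\le1+2\sqrt{e^{\Lambda_I}-1}\le1.06 .$$

Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 3(a).** In Steps 1 and 2, fix a small block $I$.

*Step 1: state distributions.* For any initial distribution, put $w(s)=\max_{j\in I}|d^{\nu_j}(s)-d^{\nu_b}(s)|$ and $W=\|w\|_1$. Define

$$K(s,s')=\sum_a\max_{j\in I}|\nu_j-\nu_b|(a|s)\,\mathcal T(s'|s,a).$$

By Lemma 5 with $c_j=1$, the rows of $K$ sum to at most $5\sqrt{\Lambda_I}$. By (10), $w\le\gamma(d^{\nu_b}+w)K+\gamma wP^{\nu_b}$ entrywise. Hence $W\le5\gamma H\sqrt{\Lambda_I}(1+W)$. As $5H\sqrt{\Lambda_I}\le1/8$,

$$W\le\min\{\gamma/7,\ 6\gamma H\sqrt{\Lambda_I}\}. \tag{12}$$

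*Step 2: gains.* Let $G=\max_s\sum_{j\in I}|g_j(s)|$. Apply (12) with initial state $s$ to obtain

$$\sum_{l\in I}|u_l(s)|\le HG\sum_{s'}\max_{l\in I}d_s^{\nu_l}(s')\le\tfrac87HG .$$

The same bound then holds for $\sum_{l\in I}|q_l(s,a)|$.

Fix $s$ and take $c_j=\operatorname{sign}g_j(s)$. Since $Q^{\nu_{j-1}}=V^{\nu_b}+A^{\nu_b}+\sum_{b<l<j}q_l$, exchanging sums gives

$$\sum_{j\in I}|g_j(s)|=M_rA^{\nu_b}+\sum_{l\in I}(M_r-M_l)q_l .$$

By Lemma 5, the right side is at most

$$5\epsilon\sqrt{\Lambda_I}+10\sqrt{\Lambda_I}\cdot\tfrac87HG\le5\epsilon\sqrt{\Lambda_I}+\tfrac27G .$$

Thus $G\le7\epsilon\sqrt{\Lambda_I}$. By the definition of $E_j$,

$$\sum_{j\in I}|E_j|\le7\epsilon H\sqrt{\Lambda_I}\,\big(\|d^{\nu_b}-d^\pi\|_1+W\big). \tag{13}$$

*Step 3: summing blocks.* Let $\Lambda=\sum_k\eta_k$. If $\Lambda\le\tau$, use a single block with $b=0$. Then (12) and (13) give $\sum_k|E_k|\le42\gamma\epsilon H^2\Lambda$.

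Otherwise, scan the agents in order, closing the current nonempty block whenever adding the next agent would leave its total above $\tau$. Every block is small or a singleton. Any two consecutive blocks have total above $\tau$, so there are at most $2\Lambda/\tau+1\le3\Lambda/\tau$ blocks.

By (11)–(13), a small block contributes at most $15\gamma\epsilon H\sqrt{\Lambda_I}$. A singleton $\{j\}$ contributes at most $H\cdot2\gamma\cdot2\epsilon\alpha_j\le4\gamma\epsilon H\sqrt{\eta_j}$. By Cauchy–Schwarz,

$$\sum_k|E_k|\le15\gamma\epsilon H\sqrt{3\Lambda/\tau}\,\sqrt\Lambda\le1040\,\gamma\epsilon H^2\Lambda .$$

Conclude by (4). ∎

**Proof of Theorem 3(b).** For a nonempty set $S$ of agents, let $\nu$ be the policy in which exactly the agents of $S$ are updated. For $i\in S$, let $\nu_{-i}$ be the corresponding policy for $S\setminus\{i\}$. Put $\epsilon_S=\|A^\nu\|_\infty$ and $\Lambda_S=\sum_{i\in S}\eta_i$. If the agents of $S$ are updated first and $i$ is last among them, its error is

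$$E(S,i)=H\langle d^\nu-d^\pi,(\nu-\nu_{-i})Q^{\nu_{-i}}\rangle .$$

This does not depend on the order within $S\setminus\{i\}$. It suffices to find $i\in S$ with $|E(S,i)|\le20\gamma\epsilon_SH^2\eta_i$. Indeed, we can start from $S=[n]$, place such an agent last and recurse. Each set encountered is a prefix of the final order, so $\epsilon_S\le\bar\epsilon$.

Put $\tilde g_i=(\nu-\nu_{-i})Q^\nu$. At a fixed state, let $f_i(a^i)=\mathbb E_{a^{-i}\sim\nu}A^\nu(s,a)$. These functions are centered and orthogonal under $\nu$, so $\sum_{i\in S}\mathbb E_\nu f_i^2\le\epsilon_S^2$ by Bessel's inequality. We also have

$$\bar\pi^i-\pi^i=2\bar\pi^i\phi_i-2\mu_i\phi_i^2,\qquad\mathbb E_{\bar\pi^i}\phi_i^2\le2\eta_i .$$

Hence $|\tilde g_i(s)|\le\sqrt{8\eta_i\,\mathbb E_\nu f_i^2}+2\eta_i\epsilon_S$, and

$$\sum_{i\in S}|\tilde g_i(s)|\le\epsilon_S\big(\sqrt{8\Lambda_S}+2\Lambda_S\big).$$

The squared Hellinger distance $h=1-\sum\sqrt{pp'}$ is subadditive over products, is at most the Le Cam divergence, and satisfies $D_{TV}\le\sqrt{2h}$. So $D_{TV}(\nu\|\pi)\le\sqrt{2\Lambda_S}$. Using one branch of (11) for each term,

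$$\sum_{i\in S}H|\langle d^\nu-d^\pi,\tilde g_i\rangle|\le H\epsilon_S(8\gamma H\Lambda_S+4\gamma\Lambda_S)\le12\gamma\epsilon_SH^2\sum_{i\in S}\eta_i .$$

Some $i\in S$ therefore has $H|\langle d^\nu-d^\pi,\tilde g_i\rangle|\le12\gamma\epsilon_SH^2\eta_i$.

It remains to replace $Q^\nu$ by $Q^{\nu_{-i}}$. The performance difference identity gives $\|V^\nu-V^{\nu_{-i}}\|_\infty\le2\alpha_i\epsilon_SH$. So the replacement changes $\tilde g_i$ by at most $4\gamma\epsilon_SH\alpha_i^2$ at each state. By (11) and $\alpha_i^2\le\eta_i$, it changes the error by at most $8\gamma\epsilon_SH^2\eta_i$. Conclude by (4). ∎

### A.5 Proofs of the Lower Bounds

For odd $N$, let $p_N=2^{1-N}\binom{N-1}{(N-1)/2}$. The standard central binomial estimates give $(2N)^{-1/2}\le p_N\le N^{-1/2}$.

**Lemma 6.** The expected majority of $N$ independent signs is affine in the mean of any one sign. If each of the other signs has mean $0$ or $x\in[0,1]$, the slope lies in $[(1-Nx^2/2)p_N,\ p_N]$.

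*Proof.* The slope is the probability that the other signs tie. Suppose $j$ of them have mean $x$. This probability is $p_Ne_j$, where $e_j$ is the $j$-th elementary symmetric mean of a list with $(N-1)/2$ copies each of $1+x$ and $1-x$. Maclaurin's inequalities give
$$1\ge e_j\ge(1-x^2)^{j/2}\ge(1-x^2)^{(N-1)/2}\ge1-Nx^2/2 .\qquad∎$$

**The environment.** Actions are $\pm1$, the base policy is uniform, and $F(a)$ is the majority of the joint action. Let $m$ be the largest odd integer not exceeding $H$. The state records the joint actions taken so far, up to and including $a_m$, and is frozen afterwards. Let $Z$ be the majority of $F(a_0),\dots,F(a_{m-1})$. The reward is $0$ at times $t\le m$ and $ZF(a_t)$ at times $t>m$. Then $V^\pi=0$, so $\sigma\le1$.

A sign with mean $\pm\sqrt\delta$ has $\chi^2$ divergence $\delta$ from the uniform one. Let $b_k$ be the mean of $F$ when $k$ agents have mean $\sqrt\delta$ and the others are uniform. By Lemma 6, $b_k$ is increasing, $b_0=0$, and

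$$0.7\sqrt{n\delta}\le b_n\le\sqrt{n\delta}.$$

Let $\omega(b)$ be the mean of $Z$ when each of its $m$ votes has mean $b$. Since $mb_n^2/2\le1/128$, Lemma 6 gives $\omega'\ge0.99\,mp_m$ on $[0,b_n]$. Finally, $m\ge H/3$ and $\gamma^{m+1}\ge1/8$, so

$$C:=\gamma^{m+1}Hmp_m\ge H^{3/2}/20 .$$

**Proof of Theorem 4.** Let every updated policy have mean $\sqrt\delta$ in every state. By symmetry, the order is irrelevant. We have $\mathcal J(\nu_k)=\gamma^{m+1}H\,b_k\,\omega(b_k)$, and hence

$$\mathcal J(\nu_k)-\mathcal J(\nu_{k-1})\ge0.99\,C\,(b_k^2-b_{k-1}^2).$$

The surrogate gain is $\sum_t\gamma^t\,\mathbb E_\pi g_k(s_t)$. Its terms are as follows.

- For $t>m$, $g_k=Z(b_k-b_{k-1})$, which has mean zero under $\pi$.
- For $t=m$, $g_k=0$.
- For $t<m$, the earlier votes have mean $0$ and the later ones have mean $b_{k-1}$. By Lemma 6, the term is at most $\gamma^{m+1}Hb_{k-1}(b_k-b_{k-1})p_m$.

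The surrogate gain is thus at most $Cb_{k-1}(b_k-b_{k-1})\le\frac C2(b_k^2-b_{k-1}^2)$. Therefore

$$\mathcal J(\bar\pi)-\mathcal G=\sum_kE_k\ge0.49\,Cb_n^2\ge H^{3/2}n\delta/100 .\qquad∎$$

**Proof of Proposition 1.** Let agent $n$ be last in the preset order. Let every updated policy have mean $\sqrt\delta$ at times $t\le m$, and mean $\sqrt\delta\,a_m^n$ afterwards. Here $a_m^n$ is the recorded action of agent $n$ at time $m$.

Under $\nu_{n-1}$, a frozen state has value $HZa_m^nb_{n-1}$, and $a_m^n$ is uniform. So $V^{\nu_{n-1}}$ vanishes at all times $t\le m$. In particular, $\mathcal J(\nu_{n-1})=0$ and $g_n=0$ for $t<m$.

At time $m$, $g_n$ is a constant multiple of $Z$. At later times it is a constant multiple of $Za_m^n$. Both have mean zero under $\pi$, so $\mathcal L_n=0$. On the other hand,

$$\mathcal J(\nu_n)=\gamma^{m+1}H\,\omega(b_n)\sqrt\delta\,b_n\ge0.99\,C\sqrt\delta\,b_n^2\ge H^{3/2}n\delta^{3/2}/50 .\qquad∎$$
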